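\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rcp}{\textsc{ReCiPe}\xspace}
\newcommand{\ltol}{\textsc{ltol}\xspace}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\fl}{\mathsf{f}}
\newcommand{\rd}{\mathsf{r}}
\newcommand{\stp}{\mathsf{end}}
\newcommand{\fin}{\mathsf{fin}}
\newcommand{\lm}{{\triangleright}}
\newcommand{\rk}{{\triangleleft}}
\newcommand{\wild}{{\ast}}
\newcommand{\TM}{\mathcal{M}}
\newcommand{\Sys}{\mathit{Sys}}

\begin{document}

\title[Distributed Monitorability of Reconfigurable Systems]{Distributed Monitorability of Reconfigurable Multi-Agent Systems is Undecidable with One Common Variable}
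\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the \rcp formalism, agents address their messages by predicates over common variables, and specifications are written in the logic \ltol. Abd Alrahman and Piterman showed that model checking stays in \textsc{pspace} however many common variables there are. We study what common variables cost when the agents have to evaluate the formula themselves. Each agent may update a memory deterministically and attach it to the messages it already sends. Taken together, the memories must tell whether the current run is a good prefix of the formula. For systems that use only broadcast we find a sharp threshold. Without common variables, and for any number of agents, it is decidable whether such a monitor exists and whether a finite one exists. With one Boolean common variable, two agents and a fixed formula, the first problem is $\Pi^0_1$-complete, the second is $\Sigma^0_1$-complete, and the size of the smallest finite monitor has no computable bound. The formula says only that a given agent spoke first and that both agents finish.
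\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In many multi-agent systems the receivers of a message are determined at run time. The \rcp formalism of Abd Alrahman and Piterman~\cite{AP21} models this through \emph{common variables}. Every agent holds its own copy of these variables, and a broadcast reaches the agents whose copies currently satisfy the guard of the sender. The accompanying logic \ltol can refer to these guards.

There are doubly exponentially many guards, and the first decision procedures for \ltol needed space exponential in the number of common variables. The main algorithmic result of~\cite{AP21} removes this dependence. A formula $\varphi$ is translated to a B\"uchi automaton with $2^{O(|\varphi|)}$ states, and model checking is \textsc{pspace}-complete.

This automaton belongs to an outside observer, who sees all messages in the order in which they are sent. It is natural to try to hand its work over to the agents. Indeed, the closing discussion of~\cite{AP21} points out that exchanging data and selecting receivers lets agents learn about one another, and proposes compositional verification and distributed synthesis as next steps. Comparable distribution results hold for synchronisation over fixed architectures~\cite{Zie87} and over reconfigurable tree-like ones~\cite{HLP24}.

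We consider a modest form of distribution, in which nothing has to be controlled. The system is given. A \emph{monitor} adds a deterministically updated memory to each agent, and this memory travels with every message that the agent sends. No message is added and no guard is changed. We only ask that the tuple of all memories determine whether the run so far is a good prefix of the formula. We prove the following for systems that communicate by broadcast.
\begin{itemize}
\item[(i)] With one Boolean common variable and two agents, there is a fixed formula for which existence of a monitor is $\Pi^0_1$-complete and existence of a finite monitor is $\Sigma^0_1$-complete. The latter problem remains hard when a monitor with unbounded memory is known to exist. No computable function of the size of the system bounds the smallest finite monitor (Theorem~\ref{thm:lower}).
\item[(ii)] Without common variables, both problems are decidable for every formula and every number of agents (Theorem~\ref{thm:upper}).
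\end{itemize}
A single agent sees the whole run, so (i) is optimal in the number of agents as well as in the number of common variables. Thus the independence from common variables achieved in~\cite{AP21} fails for distributed evaluation, and it fails at the first variable.

Undecidability is familiar in decentralised observation~\cite{Tri04,Yin26}. There it is produced by a global plant that schedules the events of both observers. Our systems have no such component. They consist of the two observers alone, neither can block the other, and in the runs that carry the lower bounds \emph{no message is ever received}.

Sect.~\ref{sec:overview} explains the ideas. Sect.~\ref{sec:bck} recalls the background and Sect.~\ref{sec:mon} defines monitors. We prove the lower bounds in Sect.~\ref{sec:one} and decidability in Sect.~\ref{sec:zero}. Related work is discussed in Sect.~\ref{sec:conc}.

\section{An informal overview}\label{sec:overview}

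Consider two agents $A$ and $B$, each holding a copy of one Boolean common variable $cv$. Suppose that $A$ broadcasts with guard $cv=1$ and that $B$ does not receive the message. Then the bit of $B$ was $0$ at that moment. Neither agent learns this when it happens. However, if their memories are later compared and show that nothing was received, then every guard that was used becomes a constraint on the order in which the agents moved.

We use these constraints to force the agents into lock-step. Agent $B$ spells two words $y$ and $z$, interleaved letter by letter. Agent $A$ spells a word $x$, interleaved with wildcards. The run stays silent only if $x$ is aligned with $y$ and equals it, or is aligned with $z$ and equals it. In the first case $A$ speaks first, and in the second case $B$ does. The alignment is recorded in neither local history. Hence, to find out who spoke first, $A$ must remember enough about $x$ to tell $y$ from $z$, for every pair $(y,z)$ that $B$ might have chosen. This is a colouring problem for an infinite graph, and such graphs can encode Turing machines. The main difficulty is to carry the clock, the letters and the hidden alignment on a single bit.

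Without common variables, a broadcast reaches everybody or nobody. Finite memory may still be insufficient, because two agents that do not speak can accumulate long private histories that have to be compared. We show that, once the order of private steps is irrelevant, this is the only obstacle, and that it can be detected. The monitor is built by induction on the set of agents that speak.

\section{Agents, Formulas and Finite Automata}\label{sec:bck}

\subsection{\rcp and \ltol}
We recall what we need from~\cite{AP21}. An agent has finitely many local states (valuations of its local variables), some of them initial. A local state includes a value for each common variable. The agent has \emph{send} and \emph{receive} transitions, each labelled by a channel and a valuation of the data variables. Its \emph{send guard} maps a local state, a channel and a data valuation to a predicate $\pi$ over the common variables.

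In a step of a system, one agent takes a send transition. On the broadcast channel, every other agent that satisfies $\pi$ takes a receive transition with the same label, and the remaining agents do not move. Such a receive transition is required to exist. On a multicast channel, all other agents that are currently connected to the channel must satisfy $\pi$ and receive; otherwise the step is blocked. A \emph{broadcast system} has no multicast channels. An \emph{event} lists the sender, its transition and the transitions of the receivers. A \emph{run} is an initial state followed by a finite sequence of consecutive events.

Formulas of \ltol are interpreted over \emph{computations}, i.e., arbitrary infinite sequences of states and messages. The logic has the Boolean and temporal operators of \textsc{ltl}, with the next operator refined by \emph{descriptors}. The formula $\langle O\rangle\psi$ holds if the current message satisfies the descriptor $O$ and $\psi$ holds at the next position. Our lower bounds use conjunctions of three descriptors. The name of an agent says that it is the sender, $\bullet^{\exists}\true$ says that $\pi$ is satisfiable, and $\bullet^{\forall}\false$ says that it is not. Messages of the last kind serve as local steps.

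Following~\cite{KV01}, a run is \emph{good} for $\varphi$ if every computation that extends it satisfies $\varphi$.

\begin{lemma}\label{lem:reg}
Given a system, an initial state and a formula $\varphi$, one can construct a finite automaton over events that accepts the good runs from that state.
\end{lemma}
\begin{proof}
By~\cite[Sect.~7.1]{AP21}, one can construct a nondeterministic B\"uchi automaton for $\neg\varphi$ whose letters consist of a state and the set of descriptors of the formula that a message satisfies. It is also shown there that one can decide which letters come from some message. Delete the other letters. A run is not good iff it can lead this automaton to a state that accepts some word beginning with the last system state of the run. This condition is effectively regular, and so is being a run.
\end{proof}

\subsection{Finite automata}
A tuple of words of equal length is read as one word over a product alphabet. We use two standard facts.
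\begin{itemize}
\item[(F1)] Regular sets of such tuples are effectively closed under Boolean operations and under quantification over a component. The lexicographic order is regular.
\item[(F2)] Given a nondeterministic finite automaton, it is decidable whether some constant bounds the number of its accepting paths on every word~\cite{WS91}.
\end{itemize}

\section{Distributed Monitors}\label{sec:mon}

\begin{definition}[Monitor]\label{def:mon}
A \emph{monitor} for a system and a formula $\varphi$ gives each agent $i$ a set $M_i$ of memory values, and an initial value that may depend on the initial local state of $i$. In an event in which agent $j$ takes the send transition $t_j$:
\begin{itemize}
\item the new memory of $j$ is a function of its memory $m_j$ and of $t_j$;
\item the new memory of a receiver $i$ that takes the transition $t_i$ is a function of $(m_i,t_i,j,m_j,t_j)$;
\item all other memories are unchanged.
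\end{itemize}
There must be a set $V\subseteq\prod_i M_i$ such that a run is good for $\varphi$ iff the tuple of memories at its end lies in $V$. The monitor is \emph{finite} if all $M_i$ are finite, and its \emph{size} is $\max_i|M_i|$.
\end{definition}

A finite monitor can be written in \rcp, using one more local variable per agent and one more data variable.

\begin{lemma}\label{lem:arith}
Existence of a monitor is in $\Pi^0_1$. It is decidable whether given finite memories, updates and set $V$ form a monitor. Hence existence of a finite monitor is in $\Sigma^0_1$.
\end{lemma}
\begin{proof}
Let the \emph{full memory} of an agent start as its initial local state, and let every update return the tuple of its arguments. In any monitor, the memory of an agent is a function of its full memory. Thus a monitor exists iff no two runs, one good and one not, end with the same full memories. By Lemma~\ref{lem:reg} this is a $\Pi^0_1$ condition. A finite candidate is a finite automaton over events, and can be compared on runs with the automata of Lemma~\ref{lem:reg}.
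\end{proof}

\section{Systems with One Common Variable}\label{sec:one}

The systems of this section have two agents $A$ and $B$, with Boolean local variables $\fin_A$ and $\fin_B$. An agent \emph{speaks} when it sends a message with a satisfiable guard. The following formula says that $A$ speaks first and that both agents finish:
\[
\varphi_0:=\bigl(\langle\bullet^{\forall}\false\rangle\true\bigr)\ \mathcal{U}\ \bigl(\langle A\wedge\bullet^{\exists}\true\rangle\,\mathsf{F}(\fin_A\wedge\fin_B)\bigr).
\]

\begin{theorem}[Lower bounds]\label{thm:lower}
Consider broadcast systems with two agents and one Boolean common variable.
\begin{itemize}
\item[(i)] Existence of a monitor for $\varphi_0$ is $\Pi^0_1$-complete.
\item[(ii)] Existence of a finite monitor for $\varphi_0$ is $\Sigma^0_1$-complete. Hardness holds already for systems that have a monitor.
\item[(iii)] There is no computable function $f$ such that every system of size $n$ with a finite monitor for $\varphi_0$ has one of size at most $f(n)$.
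\end{itemize}
\end{theorem}

The proof passes through graphs on words. Let $\Gamma$ be a finite alphabet, and let $\lm$, $\rk$ and $\Box$ be new letters.

\begin{definition}[Presented graph]
A \emph{presentation} is a nonempty regular set $T$ of pairs of words of equal length, each of the form
\[
(\lm\,y\,\rk\,\Box^{d'},\ \Box^{d}\,\lm\,z\,\rk)\qquad\text{with } y,z\in\Gamma^*,\ d,d'\geq 0.
\]
The pairs $(y,z)$ that arise are the \emph{edges} of $T$. A \emph{loop} is an edge $(y,y)$. A \emph{colouring over} a set $M$ is a morphism $h$ from $\Gamma^*$ to the monoid of maps $M\to M$ such that $h(y)\neq h(z)$ for every edge $(y,z)$.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bounds are Lemma~\ref{lem:arith}. Proposition~\ref{prop:sys} below turns a presentation $T$ into a system $\Sys(T)$. This system has a monitor iff $T$ has no loop, and a finite monitor iff $T$ has a colouring over a finite set. Moreover, every monitor yields a colouring over $M_A$.

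Let $\TM$ be a Turing machine, and let $T_1$ and $T_2$ be the presentations of Proposition~\ref{prop:tm} below. Then $\Sys(T_1)$ has a monitor iff $\TM$ does not halt, which proves (i). The system $\Sys(T_2)$ always has a monitor, and has a finite one iff $\TM$ halts, which proves (ii). If it has a monitor of size $q$, then $\TM$ halts in fewer than $q$ steps. So a function $f$ as in (iii) would decide the halting problem.
\end{proof}

\subsection{Silent interleavings}
Each agent has a \emph{bit}, initially $0$, which is its copy of the common variable $cv$. The only data variable ranges over six \emph{actions}. The action determines the send guard and the effect on the bit of the sender, as follows, where $c\in\{0,1\}$:
\[
\begin{array}{l|cccc}
\text{action} & \fl & \fl_c & \rd_c & \stp\\ \hline
\text{send guard} & \false & cv\neq c & cv\neq c & \false\\
\text{own bit} & \text{flipped} & \text{flipped} & \text{kept} & \text{kept}
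\end{array}
\]
Thus an agent speaks exactly when its action has a subscript. An interleaving of an action word of $A$ with an action word of $B$ is \emph{silent} if no message is received in it. That is, every action with subscript $c$ occurs while the bit of the other agent is $c$.

Let $\mathbf a=(a_1,\dots,a_L)$ and $\mathbf b=(b_1,\dots,b_N)$ be sequences of positive odd numbers, where $L$ and $N$ are positive and even. Define
\[
\alpha(\mathbf a)=\fl_0^{a_1}\,\fl_1^{a_2}\,\fl_0^{a_3}\cdots\fl_1^{a_L},
\qquad
\beta(\mathbf b)=\beta_1\cdots\beta_N,
\]
where $\beta_t=(\rd_c\,\rd_{1-c})^{(b_t-1)/2}\,\fl_c$ with $c=t\bmod 2$. We call the $L$ powers in $\alpha(\mathbf a)$ its \emph{blocks}.

\begin{lemma}[Alignment]\label{lem:align}
Assume that $b_1=1$.
\begin{itemize}
\item[(a)] For all $p,p'\geq0$ and every silent interleaving of $\fl^{p}\alpha(\mathbf a)\fl^{p'}$ with $\beta(\mathbf b)$, there is an even $s$ with $0\leq s\leq N-L$ such that $b_{s+t}\leq a_t$ for $1<t<L$, and such that $A$ speaks first iff $s=0$.
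\item[(b)] Let $s$ be even with $0\leq s\leq N-L$, and let $b_{s+t}\leq a_t$ for $1\leq t\leq L$. Put $p=b_1+\dots+b_N$. Then there is a silent interleaving of $\fl^{p}\alpha(\mathbf a)\fl^{p}$ with $\beta(\mathbf b)$ in which $A$ speaks first iff $s=0$.
\end{itemize}
\end{lemma}
\begin{proof}
The $N$ flips of $B$ cut an interleaving into \emph{periods} $1,\dots,N+1$. Period $t\leq N$ contains $\beta_t$ and ends with its last action. Whenever $A$ acts in period $t$, the bit of $B$ is $(t-1)\bmod 2$. Since $b_1=1$, the first action of $B$ ends period $1$. Hence $A$ speaks first iff its first block begins in period $1$.

(a) At the start of period $t\leq N$ the bit of $A$ is $(t-1)\bmod 2$. For $t=1$ this is the initial value, and otherwise it is forced by the last action of $\beta_{t-1}$. The $b_t$ subscripts in $\beta_t$ alternate, starting with $t\bmod 2$. So $A$ flips at least $b_t\geq 1$ times in period $t$.

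It follows that consecutive flips of $A$ lie in the same period or in adjacent periods. Moreover, $A$ can perform $\fl_0$ only in odd periods and $\fl_1$ only in even ones. Therefore each block lies within one period, and the next block lies in the next period. So there is an even $s\geq 0$ such that block $t$ lies in period $s+t$ for all $t$. We have $s+L\leq N+1$, and hence $s+L\leq N$ by parity. If $1<t<L$, then the only flips of $A$ in period $s+t$ are the $a_t$ flips of block $t$. Thus $b_{s+t}\leq a_t$.

(b) We assign the actions of $A$, in order, to periods. Each period $t\leq s$ gets $b_t$ of the first $p$ flips. As $s$ and $N$ are even, an even number of these flips remain, and they go to period $s+1$. Block $t$ goes to period $s+t$. Each period $t$ with $s+L<t\leq N$ gets $b_t$ of the last $p$ flips, and the rest go to period $N+1$.

Each period $t\leq N$ now has an odd number $j_t\geq b_t$ of flips of $A$. In it, let $A$ first flip $j_t-b_t$ times, which leaves its bit unchanged. Then alternate one flip of $A$ with one action of $\beta_t$. By induction, the bit of $A$ is $(t-1)\bmod 2$ at the start of period $t$, so all subscripts of $\beta_t$ are respected. Since $s$ is even, the subscripts of the blocks are respected as well.
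\end{proof}

\subsection{From graphs to agents}
Lemma~\ref{lem:align} provides inequalities. We obtain equalities by using codes of constant sum. Identify $\Gamma\cup\{\lm,\rk,\Box\}$ with $\{0,\dots,m\}$, and add a wildcard $\wild$ and a filler $\circ$. Encode these symbols by pairs of odd numbers:
\[
\gamma\mapsto(2\gamma+1,\ 2(m-\gamma)+1),\qquad \wild\mapsto(2m+1,\ 2m+1),\qquad \circ\mapsto(1,1).
\]
Among the letters $0,\dots,m$, one code is componentwise at most another only if the letters are equal. Every code is at most the code of $\wild$.

For $x=x_1\cdots x_k\in\Gamma^*$, let $\mathbf a(x)$ be the concatenation of the codes of the \emph{pattern}
\[
\wild\ \lm\ \wild\ x_1\ \wild\ \cdots\ x_k\ \wild\ \rk\ \wild.
\]
For $\tau=(u_1\cdots u_\ell,\ v_1\cdots v_\ell)\in T$, let $\mathbf b(\tau)$ be the concatenation of the codes of the \emph{text}
\[
\circ\ u_1\ v_1\ u_2\ v_2\ \cdots\ u_\ell\ v_\ell\ \circ.
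\]
Each symbol contributes two numbers, so $\alpha(\mathbf a(x))$ and $\beta(\mathbf b(\tau))$ are homomorphic images of the pattern and of the text. Hence the following languages are regular:
\[
L_A=\{\fl^{p}\,\alpha(\mathbf a(x))\,\fl^{p'}\,\stp\mid x\in\Gamma^*,\ p,p'\geq 0\},\qquad
L_B=\{\beta(\mathbf b(\tau))\,\stp\mid\tau\in T\}.
\]

\begin{definition}[The system $\Sys(T)$]
For $i\in\{A,B\}$, the control states of agent $i$ are a state $\mathsf{fail}$ and the states of the minimal deterministic automaton of $L_i$, without its rejecting sink. The agent starts in the initial state of this automaton. It sends actions along the transitions of the automaton, with guards and effects as in the table. In the accepting state and in $\mathsf{fail}$, its only send transition is a self-loop labelled $\stp$. On receiving any message, it moves to $\mathsf{fail}$ and keeps its bit. The variable $\fin_i$ holds exactly in the accepting state.
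\end{definition}

\begin{proposition}[Monitors and colourings]\label{prop:sys}
Every monitor for $\Sys(T)$ and $\varphi_0$ yields a colouring of $T$ over $M_A$; in particular, $T$ then has no loop. Conversely, if $T$ has no loop then there is a monitor, and if $T$ has a colouring over a finite set then there is a finite monitor.
\end{proposition}
\begin{proof}
Call a run \emph{finished} if $\fin_A\wedge\fin_B$ holds in its last state. From such a state only $\stp$ is sent, so the state never changes again. Hence an unfinished run contains no such state, and has an extension that violates $\varphi_0$. Thus a run is good iff it is finished and $A$ speaks first in it.

Consider a finished run. No message has been received in it. After deleting the actions $\stp$, it is a silent interleaving of $\fl^{p}\alpha(\mathbf a(x))\fl^{p'}$ with $\beta(\mathbf b(\tau))$, for some $x$ and some $\tau=(\lm y\rk\Box^{d'},\Box^d\lm z\rk)\in T$. We claim that
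\begin{equation}\label{eq:key}
x=y\ \text{ if $A$ speaks first,}\qquad x=z\ \text{ if $B$ speaks first.}
\end{equation}
Take $s=2\sigma$ from Lemma~\ref{lem:align}(a). Position $i$ of the pattern then faces position $i+\sigma$ of the text, and the whole pattern fits into the text. The letters of $\lm x\rk$ are not at the ends of the pattern. So they face letters rather than fillers, and the inequalities of the lemma apply to their codes. Therefore each of them equals the letter it faces. In the text, $\lm$ occurs only at positions $2$ and $2d+3$. So either $\sigma=0$ and $x\rk$ is a prefix of $y\rk\Box^{d'}$, or $\sigma=2d+1$ and $x\rk$ is a prefix of $z\rk$. This proves~\eqref{eq:key}.

\emph{From colourings to monitors.} Let $h$ be a colouring over a finite set. Each agent stores its control state and decodes its own actions, which needs finite memory because the codes are bounded. Agent $A$ computes $h(x)$ and agent $B$ computes $h(y)$. The verdict is positive iff both agents are in their accepting states and $h(x)=h(y)$. This is correct by~\eqref{eq:key}. If we only know that $T$ has no loop, the agents store $x$ and $y$ themselves, and the test is $x=y$.

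\emph{From monitors to colourings.} Suppose that $A$ has received nothing and has performed $\fl^p$, with $p$ even, followed by the actions for $\wild\,\lm\,\wild\,x_1\,\wild\cdots x_i\,\wild$, where $i\geq0$. Its bit is then $0$. The possible completions to a word of $L_A$ depend neither on $p$ nor on $x_1\cdots x_i$, and so neither does its control state. Hence, for $\gamma\in\Gamma$, the actions for $\gamma\,\wild$ are always performed by the same sequence of transitions. Let $h(\gamma)\colon M_A\to M_A$ be the memory update along this sequence, and extend $h$ to a morphism.

Let $(y,z)$ be an edge, given by $\tau=(\lm y\rk\Box^{d'},\Box^d\lm z\rk)$. Apply Lemma~\ref{lem:align}(b) to $\mathbf b(\tau)$ twice: with $\mathbf a(y)$ and $s=0$, and with $\mathbf a(z)$ and $s=2(2d+1)$. In both cases the pattern fits into the text and each of its letters faces an equal letter, so the lemma applies. Append $\stp$ for both agents. We obtain two finished runs, of which only the first is good.

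Agent $B$ takes the same transitions in both runs and receives nothing, so it ends with the same memory. The even number $p$ depends only on $\tau$. Hence the transitions of $A$ in the two runs differ only in the segments that spell $y$ and $z$. If $h(y)=h(z)$, then $A$ also ends with the same memory, contradicting Def.~\ref{def:mon}.
\end{proof}

\subsection{From machines to graphs}
It remains to supply hard graphs. Part (a) below is the usual encoding of computations. Part (b) concerns regular colourings of automatic graphs, whose decidability is the subject of~\cite{BFM23,Col27}. We claim no novelty for either undecidability statement. We give proofs because we need these particular forms, including the bound on the running time.

\begin{proposition}\label{prop:tm}
From a deterministic Turing machine $\TM$, started on the blank tape, one can compute presentations $T_1$ and $T_2$ such that:
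\begin{itemize}
\item[(a)] $T_1$ has a loop iff $\TM$ halts;
\item[(b)] $T_2$ has no loop. If $\TM$ halts, then $T_2$ has a colouring over a finite set. If $T_2$ has a colouring over a set of $q$ elements, then $\TM$ halts in fewer than $q$ steps.
\end{itemize}
\end{proposition}
\begin{proof}
We assume a one-way infinite tape and a designated halting state without outgoing transitions. A configuration is written as a word of tape symbols, one of which also carries the state. Trailing blanks are allowed. For such words of equal length, write $r\to r'$ if $r'$ follows from $r$ in one step. This relation is regular. Let $c_1,c_2,\dots$ be the computation of $\TM$. All edges below have the form
\[
y=y_1\#\cdots y_k\#,\qquad z=z_1\#\cdots z_k\#\qquad(k\geq1),
\]
and we call the $y_i$ and $z_i$ \emph{rows}.

(a) Require that $y_1$ represents $c_1$, that $z_i\to y_{i+1}$ for $i<k$, and that $z_k$ is a halting configuration. Put $d=|y_1|+1$ and $d'=|z_k|+1$. Then $y_{i+1}$ is aligned with $z_i$, so the resulting set $T_1$ is regular. It is nonempty, as the case $k=1$ shows. A loop lists a halting computation. Conversely, a halting computation gives a loop once its configurations are padded to a common length.

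(b) Let $\diamond$ be a new letter and put $d=d'=0$. Require that each pair $(y_i,z_i)$ is of one of three kinds:
\begin{itemize}
\item a \emph{wait} $(\diamond^\ell,\diamond^\ell)$ with $\ell\geq1$;
\item a \emph{start} $(\diamond^\ell,r)$, where $r$ has length $\ell$ and represents $c_1$;
\item a \emph{step} $(r,r')$ with $r\to r'$.
\end{itemize}
Require also that at least one pair is a start. The resulting set $T_2$ is regular and nonempty, and has no loop.

Suppose that $\TM$ halts. Then the $c_i$ are finitely many and distinct. Let the \emph{age} of a word be the largest $i$ such that one of its rows represents $c_i$, or $0$ if there is none. A deterministic finite automaton computes the age. For an edge $(y,z)$, the start ensures that $z$ has age at least $1$. If a row of $y$ represents $c_i$, then the corresponding row of $z$ represents $c_{i+1}$. So the age increases strictly along edges, and the transition morphism of the automaton is a colouring.

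Now let $h$ be a colouring over a set of $q$ elements, and suppose that $c_1,\dots,c_q$ all exist. Pad them to a common length $\ell$ and append $\#$, obtaining words $C_1,\dots,C_q$. Let $D=\diamond^\ell\#$ and $Q=q!$. For $0\leq j<q$ define
\begin{align*}
U_0&=D^{Q}, & U_{j+1}&=(U_j\,C_{j+1}\,U_j)^{Q},\\
W_0&=D^{Q(2Q+1)}, & W_{j+1}&=(W_j\,C_{j+1}\,W_j)^{Q}.
\end{align*}
The pair $(W_0,U_1)$ is an edge made of waits and starts. Since $(C_{j+1},C_{j+2})$ is a step, induction shows that $(W_j,U_{j+1})$ is an edge for all $j<q$.

The $Q$-th power of a map on $q$ elements is idempotent. So each $e_j=h(U_j)$ is idempotent, $h(W_j)=e_j$ by induction, and $e_{j+1}=e_je_{j+1}=e_{j+1}e_j$. The images of $e_0,\dots,e_q$ thus form a descending chain of $q+1$ nonempty sets. Hence $e_j$ and $e_{j+1}$ have the same image for some $j<q$. As $e_{j+1}$ fixes this image pointwise, applying $e_j$ and then $e_{j+1}$ gives $e_j$. It also gives $e_{j+1}$. Therefore $h(W_j)=h(U_{j+1})$, which is impossible for an edge.
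\end{proof}

This completes the proof of Theorem~\ref{thm:lower}. The construction also shows that logarithmic memory, such as a vector clock, cannot always replace a full log.

\begin{corollary}
There is a broadcast system with two agents and one Boolean common variable that has a monitor for $\varphi_0$, but in which every such monitor uses $2^{\Omega(n)}$ memory values on runs of length at most $n$.
\end{corollary}
\begin{proof}
Let $T$ consist of all $(\lm y\rk,\lm z\rk)$ where $y$ and $z$ are distinct binary words of equal length. In the last part of the proof of Proposition~\ref{prop:sys}, the number $p$ now depends only on $k=|y|$, and the runs have length $O(k)$. For fixed $k$, the final memory of $A$ is a function of the word it spells. That argument shows this function to be injective on $\{0,1\}^k$.
\end{proof}

\begin{remark}\label{rem:multi}
Theorem~\ref{thm:lower} also holds with no common variable and two multicast channels. Let an agent with bit $c$ be connected to channel $c$ and not to channel $1-c$. Send the actions with subscript $c$ on channel $1-c$ with guard $\true$. Receivers accept every message, so nothing is blocked and the runs are as before.
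\end{remark}

\section{Systems without Common Variables}\label{sec:zero}

Fix a formula $\varphi$ and a broadcast system with agents $K=\{1,\dots,n\}$ and no common variables. By Remark~\ref{rem:multi}, the restriction to broadcast cannot be dropped. We may assume that there is a single initial state. Indeed, monitors for the individual initial states can be run in parallel, with each agent remembering where it started.

Every guard is now $\true$ or $\false$. Let $P_i$ be the set of send transitions of agent $i$ with guard $\false$. Let $R_i$ be the set of its other send transitions and of its receive transitions. We use the alphabet
\[
\Omega=P_1\uplus\dots\uplus P_n\uplus(K\times R_1\times\dots\times R_n).
\]
Letters of $P_i$ are \emph{private}, and a letter $(j,t_1,\dots,t_n)$ is \emph{public} with sender $j$. A word is a run iff two conditions hold. First, the transitions of each agent form a path from its initial state. Second, in each public letter, $t_j$ is a send and the other $t_i$ are receives with the same data. Let $G\subseteq\Omega^*$ be the set of good runs, which is regular by Lemma~\ref{lem:reg}.

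Each agent can check its share of the two conditions with finite memory, and raise an error flag if one fails. We may therefore regard a monitor as a deterministic automaton with state set $\prod_iM_i$ that recognises $G$ within $\Omega^*$. A letter of $P_i$ changes only $m_i$, as a function of $m_i$ and the letter. A public letter changes each $m_i$ as a function of $(m_i,t_i,j,m_j,t_j)$.

Let $\mu\colon\Omega^*\to H$ be the syntactic morphism of $G$, and let $H_i=\mu(P_i^*)$. The monoid $H$ is finite and computable, and $\mu(u)$ determines whether $u\in G$. Words that induce the same map on the states of a deterministic automaton for $G$, finite or not, have the same image under $\mu$.

A \emph{round} summarises a public letter together with the private letters since the previous public letter. Formally, let $Y_i=H_i\times R_i$ and $\Sigma=K\times Y_1\times\dots\times Y_n$, and define a morphism $\eta\colon\Sigma^*\to H$ by
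\[
\eta\bigl(j,(g_1,t_1),\dots,(g_n,t_n)\bigr)=g_1\cdots g_n\cdot\mu(j,t_1,\dots,t_n).
\]
\emph{Track $i$} of $w\in\Sigma^*$ is its sequence of $Y_i$-components. An agent is \emph{mute} in $w$ if it is the sender of no round of $w$. Let $i$ be mute in $w$ and let $x,x'\in Y_i^{|w|}$. Write $x\approx_{w,i}x'$ if, for every replacement of the tracks of the other mute agents, putting $x$ or $x'$ on track $i$ gives the same value of $\eta$. Consider the following conditions.
\begin{itemize}
\item[(C1)] For $i\neq j$, every element of $H_i$ commutes with every element of $H_j$.
\item[(C2)] Some constant bounds the number of classes of $\approx_{w,i}$, for all $w$ and all $i$ mute in $w$.
\end{itemize}

\begin{theorem}[Decidability]\label{thm:upper}
A broadcast system without common variables has a monitor for $\varphi$ iff \textup{(C1)} holds, and a finite monitor iff \textup{(C1)} and \textup{(C2)} hold, in both cases for each initial state. Both conditions are decidable, and a finite monitor can be computed whenever one exists.
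\end{theorem}
\begin{proof}
Private letters of different agents act on different memories, so they induce commuting maps. Thus (C1) is necessary. Conversely, assume (C1), and cut $u\in\Omega^*$ after each public letter. Then
\begin{equation}\label{eq:rounds}
\mu(u)=\eta(w)\cdot g_1\cdots g_n,
\end{equation}
where $w$ is the resulting word of rounds and $g_i$ is the value of the private letters of $i$ after the last public letter. Agent $i$ can compute $g_i$, track $i$ and the sequence of senders. Storing all of these gives a monitor.

Suppose that there is a finite monitor. For each $i$ and each $g\in H_i$, fix a word of $P_i^*$ with value $g$. Every $w\in\Sigma^*$ then stands for a word over $\Omega$ of value $\eta(w)$, and induces a map on $\prod_jM_j$. Fix $w$ except for its mute tracks. No agent reads the memory or the transitions of another agent that is mute. So, from any tuple of memories, the final memory of a non-mute agent does not depend on the mute tracks. The final memory of a mute agent $i$ depends on no mute track but its own. A track $x$ for $i$ therefore defines a function $\prod_jM_j\to M_i$, and tracks that define the same function are $\approx_{w,i}$-equivalent. The number of such functions does not depend on $w$, which gives (C2).

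If (C1) and (C2) hold, Proposition~\ref{prop:protocol} below provides a finite protocol that evaluates $\eta$. Each agent accumulates the value of its private letters, and performs one round of this protocol at each public letter. By~\eqref{eq:rounds}, this is a finite monitor.

Condition (C1) is a finite check. For (C2), fix $i$. By (F1), the set of pairs $(w,x)$ such that $i$ is mute in $w$ and $x$ is lexicographically least in its $\approx_{w,i}$-class is effectively regular. Take a deterministic automaton for this set whose state records the last letter read, and erase the $x$-component from its labels. The accepting paths of the resulting automaton on $w$ correspond bijectively to the classes of $\approx_{w,i}$. So (C2) is decidable by (F2). When both conditions hold, a finite monitor is found by enumeration, using Lemma~\ref{lem:arith}.
\end{proof}

\begin{remark}
For two agents (C2) always holds, because a nonempty $w$ has at most one mute agent and hence at most $|H|$ classes. For three agents it can fail. Let one agent broadcast ticks, let the other two each choose a bit on every tick, and let $\varphi$ say that the two bits eventually differ. There are no private letters, so (C1) holds. However, a monitor has to compare two arbitrarily long bit strings.
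\end{remark}

A \emph{protocol} gives each agent a finite memory with an initial value. On a round $(j,y_1,\dots,y_n)$, agent $i$ updates its memory $m_i$ as a function of $(m_i,y_i,j,m_j,y_j)$. The protocol \emph{evaluates} a set $J\subseteq K$ if, on the words $w\in\Sigma^*$ whose senders all lie in $J$, the final tuple of memories determines $\eta(w)$.

\begin{proposition}[Finite evaluation]\label{prop:protocol}
If \textup{(C2)} holds, then every $J\subseteq K$, and in particular $K$, is evaluated by some protocol.
\end{proposition}
\begin{proof}
Let $\kappa\geq1$ be a bound as in (C2). We use induction on $|J|$. For $J=\emptyset$ the only word is empty. Let $J\neq\emptyset$ and $I=K\setminus J$, and for $j\in J$ let $\mathcal Q_j$ evaluate $J\setminus\{j\}$.

\emph{Epochs.} Cut a word with senders in $J$, from left to right, as $w=w_1\cdots w_kw'$. Each \emph{epoch} $w_t$ ends as soon as all agents of $J$ have sent in it, and some agent of $J$ does not send in $w'$. All agents see the senders, so they know where epochs end. They restart all the $\mathcal Q_j$ after every epoch, and run $\mathcal Q_j$ until $j$ sends. Their memories thus determine $\eta(w')$.

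The last round of $w_t$ is sent by an agent $j$ that has not sent earlier in $w_t$. Let the \emph{summary} $z_i^t$ of agent $i$ consist of $j$, the memory of $i$ in $\mathcal Q_j$ before that round, and the $Y_i$-component of that round. There are finitely many possible summaries, and $\eta(w_t)=\theta(z_1^t,\dots,z_n^t)$ for a fixed function $\theta$. We extend $\theta$ arbitrarily to tuples that never occur.

\emph{Shared information.} For $i\in I$, let $Z_i^t$ be the set of summaries that $i$ could obtain in epoch $t$ if its track in that epoch were replaced arbitrarily. Agents of $I$ never send. So such a replacement does not affect the senders' memories in the $\mathcal Q_j$ or the senders' tracks, and these are visible to all agents. Hence every agent can compute $Z_i^t$, by keeping for each $j$ the set of memories that $i$ can reach in $\mathcal Q_j$.

Each agent keeps its summary of epoch $t$ throughout epoch $t+1$, during which every agent of $J$ sends. So at the end of epoch $t+1$ all agents know
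\[
\rho^t=\bigl((z_j^t)_{j\in J},\ (Z_i^t)_{i\in I}\bigr),
\]
which is a letter of a finite alphabet. This needs information on two epochs at a time.

\emph{Few classes.} Let $\rho=\rho^1\cdots\rho^\ell$ be any word of such letters. For $i\in I$, call a sequence $z_i=z_i^1\cdots z_i^\ell$ \emph{admissible} if $z_i^t\in Z_i^t$ for all $t$. For admissible sequences put
\[
F(\rho,(z_i)_{i\in I})=\prod_{t=1}^{\ell}\theta(z_1^t,\dots,z_n^t).
\]
Write $z_i\sim_{\rho,i}z_i'$ if exchanging these two admissible sequences never changes $F$, whichever admissible sequences the other agents of $I$ have.

Suppose that $\rho$ arises from actual epochs $v=w_1\cdots w_\ell$. We claim that $\sim_{\rho,i}$ has at most $\kappa$ classes. This is clear for $\ell=0$. Otherwise, the mute agents of $v$ are exactly those of $I$. Replacing their tracks changes neither the epochs nor $\rho$. A track $x$ of $i\in I$ produces a sequence of summaries $\zeta_i(x)$ that does not depend on the other tracks in $I$. Since the $\mathcal Q_j$ are restarted after every epoch, the summaries of different epochs can be chosen independently. So $\zeta_i$ maps onto the admissible sequences. Furthermore, $F(\rho,(\zeta_i(x_i))_{i\in I})$ is the value of $\eta$ on $v$ with the tracks $x_i$ substituted. Hence $x\approx_{v,i}x'$ implies $\zeta_i(x)\sim_{\rho,i}\zeta_i(x')$, and the claim follows from (C2).

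\emph{Computing the classes.} Number the classes of $\sim_{\rho,i}$ in the lexicographic order of their least elements. By (F1), the following sets are regular:
\begin{itemize}
\item for $i\in I$ and $r\leq\kappa$, the set of pairs $(\rho,z_i)$ such that $z_i$ is admissible and lies in class $r$;
\item for $g\in H$ and numbers $r_i\leq\kappa$ ($i\in I$), the set of words $\rho$ for which some admissible tuple with class numbers $(r_i)_{i\in I}$ has $F$-value $g$.
\end{itemize}
Each $i\in I$ runs deterministic automata for its sets of the first kind, and all agents run deterministic automata for the sets of the second kind. The letters for epoch $t$ are fed to these automata at the end of epoch $t+1$.

Changing one coordinate at a time shows that, for fixed $\rho$, the value of $F$ depends only on the class numbers. By the claim, these numbers are at most $\kappa$. So after $w$ the states of the automata determine the value of $\eta$ on all epochs but the last. This includes the case $I=\emptyset$, in which the automata of the second kind compute $F$ directly. If $k\geq1$, the stored summaries determine $\eta(w_k)$. Together with $\eta(w')$, this determines $\eta(w)$.
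\end{proof}

\section{Concluding Remarks}\label{sec:conc}

We asked whether the agents of a given \rcp system can recognise the good prefixes of an \ltol formula by attaching data to their messages. For broadcast systems the answer is computable without common variables. It is not computable with one Boolean common variable, even for two agents and a fixed formula. Thus a general method for distributing the automata of~\cite{AP21} in this sense has to change the communication of the system, restrict its guards, or give up on some instances that have finite solutions.
\smallskip

\noindent
{\bf Related works.}
Zielonka's theorem~\cite{Zie87} distributes every regular language that is closed under commuting independent letters, when the architecture is fixed and the participants of a communication share their states. Lehaut and Piterman~\cite{LP24} added reconfiguration to this model. Hausmann, Lehaut and Piterman~\cite{HLP24} proved a distribution theorem for tree-like architectures whose changes are explicit in the communication. Abd Alrahman and Piterman~\cite{AP25} distribute transition systems by choosing when agents listen. In our problem the receivers are dictated by the system, and an agent may change its common variable without telling anybody. Limits of deterministic finite-state bookkeeping are also known for unbounded \textsc{fifo} channels~\cite{BFG18}; our systems have no buffers.

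The closest lower bounds come from decentralised observation. Tripakis~\cite{Tri04} proved it undecidable whether the complete observations of two sites determine membership in a regular property of a regular plant. Yin~\cite{Yin26} proved undecidability when each site reports one bit and the two bits are combined by exclusive or. We owe to this line of work the idea of confronting two alignments of the same pair of local histories. In those results the plant is an arbitrary automaton over the events of both sites. Lemma~\ref{lem:align} and Proposition~\ref{prop:sys} dispense with such a plant, and Theorem~\ref{thm:upper} shows that the one bit that replaces it cannot be removed. That undelivered messages carry information is a known theme in synchronous distributed computing~\cite{GM20}.

The link between side information and graph colouring is due to Witsenhausen~\cite{Wit76}. Regular colourings of automatic graphs were introduced by Barcel\'o, Figueira and Morvan~\cite{BFM23}, who related them to separability and proved undecidability for each fixed number $k\geq2$ of colours; see also~\cite{Col27}. Condition (C2) adapts the finite-index criterion for recognisable relations~\cite{CCG06} to relations that depend on a shared word. The induction over epochs extends it to agents that exchange data during the run.
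\smallskip

\noindent
{\bf Future works.}
We have not determined the complexity of the decidable case, or the size of its smallest monitors. We also leave open the case of a single multicast channel and no common variables, which lies between Theorem~\ref{thm:upper} and Remark~\ref{rem:multi}.

\end{document}
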